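\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ER}{\mathcal{E}_R}
\newcommand{\EG}{\mathcal{E}_G}
\newcommand{\ms}{m^\ast}
\newcommand{\erm}{\hfill$\square$}

\begin{document}

\title[Risk Bounds for Learning of Model Error]{A Short Proof of the Risk Bounds for Learning of Model Error in Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An imperfect differential equation model can be improved by fitting a correction to an observed trajectory. Levine and Stuart proved that, for ergodic dynamics and a linear hypothesis class, the excess risk and generalization error of this procedure are at most of order $1/\sqrt T$, where $T$ is the length of the trajectory.

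First, we derive their theorem, in full, from one scalar inequality in which the excess risk bounds itself. The least squares problem is never solved, and the central limit theorem is used once, for one real-valued observable. The same lines identify the limit law of the generalization error and show that the excess risk is almost surely $O(T^{-1}\log\log T)$.

Secondly, we give a short proof of their approximation theorem for linearly coupled recurrent neural networks, by means of an explicit network.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Literature Review}

Mechanistic models of time-dependent phenomena are rarely exact, and it is often easier to learn what they omit than to learn the dynamics from nothing. Levine and Stuart \cite{LS} developed a framework for learning this \emph{model error}. Their main theorem \cite[Theorem 5.2]{LS} quantifies the cost of training on a trajectory of finite length, and the purpose of this paper is to prove it more simply. We review earlier work under three headings, and then list our contributions in Section \ref{ssec:cont}.

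\subsubsection{Least Squares Along a Trajectory}

The theorem assumes that time averages obey a central limit theorem and a law of the iterated logarithm. Limit theorems of this kind for the Lorenz attractor are due to Holland and Melbourne \cite{HM}, and were applied to the learning of differential equations by Tran and Ward \cite{TW}.

The only proof of the theorem known to us is the original one \cite[Section 8.1]{LS}, which has three stages. The first writes the parameter error in terms of the inverse of the empirical Gram matrix. It then establishes consistency, asymptotic normality and an almost sure rate, with the help of the ergodic theorem, the Cram\'er--Wold theorem and Slutsky's lemma. The second bounds the two errors of interest by the parameter error and a scalar fluctuation. The third finds the joint limit of these quantities.

The inverse Gram matrix is also the starting point of Ziemann et al.\ \cite{ZTPM}, who obtain nonasymptotic excess risk bounds for $\beta$-mixing data. Their rate, the reciprocal of the sample size, is the classical one for least squares. Kachaiev et al.\ \cite{KVR} treat regularized least squares for uniformly geometrically ergodic Markov chains. Both works rely on stochastic mixing hypotheses which are unavailable for the state of a deterministic flow.

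\subsubsection{Comparison of Objective Functions}

A minimizer can also be studied by comparing its loss with that of a competitor. This is the \emph{basic inequality} of least squares theory \cite{vdG}. Its combination with quadratic growth of the objective is standard in perturbation analysis \cite[Section 4.4]{BS}. We take both ideas from that literature.

For independent samples, Shapiro \cite{Sh} found the limit law of the empirical optimal value, and Banholzer et al.\ \cite{BFW} obtained almost sure rates from laws of the iterated logarithm in Banach spaces. Nguyen et al.\ \cite{NWG} extend such results to nonsmooth losses. These theories control the difference between empirical and expected loss uniformly over the feasible set. Over a linear space that difference is in general unbounded, so one would first have to confine the estimator to a bounded set.

\subsubsection{Model Error with Memory}

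The paper \cite{LS} also contains two approximation theorems for recurrent neural networks (RNNs), in the tradition of \cite{FN}. One of them \cite[Theorem 5.4]{LS} is a direct Gronwall estimate, and we do not revisit it. The other \cite[Theorem 5.6]{LS} concerns linear coupling. It is proved by differentiating the model error, embedding the dynamics as an invariant manifold of a larger system, and applying Cybenko's theorem \cite{Cy}. We use instead the familiar fact that a rescaled activation function approximates the identity; see Kidger and Lyons \cite[Lemma 4.1]{KL}. Hidden units that act as a clock and as storage over a finite horizon appear, in discrete time, in \cite[Appendix B]{Bi}.

\subsection{Our Contributions}
\label{ssec:cont}

\begin{enumerate}
\item We prove the main theorem of \cite{LS}, under its original hypotheses, from the single inequality \eqref{eq:key}. This inequality holds globally, and it controls the excess risk and the generalization error together. We therefore need no formula for the estimator, no inverse of a random matrix, no preliminary consistency or localization step, and no multivariate limit theorem.

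\item With no further work we obtain the limit law of the generalization error, the exact constant in the almost sure bound, and the square of the original almost sure rate for the excess risk.

\item Independently, we prove the approximation theorem for linearly coupled RNNs without a universal approximation theorem for neural networks, and without an enlarged system.
\end{enumerate}

Section \ref{sec:setting} defines the learning problem. Section \ref{ssec:linear} states the result behind contributions 1 and 2, and Section \ref{ssec:rnn} the result behind contribution 3. We conclude in Section \ref{sec:conc}. The complete proofs are in Sections \ref{ssec:proof1} and \ref{ssec:proof2}.

\section{Dynamical Systems and Statistical Learning Setting}
\label{sec:setting}

Data are generated by the equation
\begin{equation}
\label{eq:ode}
\dot x=f_0(x)+m^\dag(x),\qquad f_0,\,m^\dag\in C^1(\R^{d_x};\R^{d_x}),
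\end{equation}
in which $f_0$ is known and the model error $m^\dag$ is not. A trajectory on $[0,T]$ reveals $m^\dag(x(t))=\dot x(t)-f_0(x(t))$. Given an invariant probability measure $\mu$, the training loss and the risk of a candidate $m$ are
\[
\cI_T(m)=\frac1T\int_0^T\bigl\|(m-m^\dag)(x(t))\bigr\|^2\,dt,
\qquad
\cI_\infty(m)=\int\|m-m^\dag\|^2\,d\mu .
\]
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. We fix vector fields $f_1,\dots,f_p$ on $\R^{d_x}$ and work in the hypothesis class
\[
\cM=\operatorname{span}\{f_1,\dots,f_p\}.
\]
Let $\ms_T$ and $\ms_\infty$ minimize $\cI_T$ and $\cI_\infty$ over $\cM$. Both exist, as solutions of finite-dimensional linear least squares problems. If $\ms_T$ is not unique, any measurable choice is allowed. The \emph{excess risk} and the \emph{generalization error} are
\begin{equation}
\label{eq:RG}
R_T=\cI_\infty(\ms_T)-\cI_\infty(\ms_\infty),
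\qquad
G_T=\cI_T(\ms_T)-\cI_\infty(\ms_T).
\end{equation}
All probabilistic statements refer to $x(0)\sim\mu$, and $\Rightarrow$ denotes convergence in distribution as $T\to\infty$. For real-valued $\varphi$, and for large $T$, we write
\[
S_T(\varphi)=\frac1T\int_0^T\varphi(x(t))\,dt-\int\varphi\,d\mu,
\qquad
a_T=\Bigl(\frac{\log\log T}{T}\Bigr)^{1/2}.
\]

\section{Underpinning Theory}

\subsection{Learning Theory for a Linear Hypothesis Class}
\label{ssec:linear}

The two assumptions below are those of \cite[Section 5.2]{LS}.

\begin{assumption}
\label{asp:1}
The measure $\mu$ is ergodic and is supported on a compact attractor $\cA$ of \eqref{eq:ode}. For each H\"older continuous $\varphi\colon\R^{d_x}\to\R$ there is a constant $\sigma(\varphi)\ge0$ such that
\begin{gather}
\sqrt T\,S_T(\varphi)\Rightarrow N\bigl(0,\sigma(\varphi)^2\bigr),\label{eq:CLT}\\
\limsup_{T\to\infty}a_T^{-1}S_T(\varphi)=\sigma(\varphi)\quad\text{almost surely}.\label{eq:LIL}
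\end{gather}
\end{assumption}

\begin{assumption}
\label{asp:2}
The $f_\ell$ are H\"older continuous, and the Gram matrix $\bigl(\int\langle f_i,f_j\rangle\,d\mu\bigr)_{i,j=1}^p$ is invertible.
\end{assumption}

\begin{remark}
\label{rem:holder}
By \eqref{eq:CLT} we have $\sigma(-\varphi)=\sigma(\varphi)$, so \eqref{eq:LIL} also holds for $|S_T(\varphi)|$. As in \cite{LS}, only values on $\cA$ matter. Indeed, a function that is $\alpha$-H\"older on $\cA$ with constant $K$ has the standard H\"older extension $x\mapsto\inf_{z\in\cA}\{\varphi(z)+K\|x-z\|^\alpha\}$. Sums and products of H\"older functions on $\cA$ are H\"older, so Assumption \ref{asp:1} applies to $\langle u,v\rangle$ for all fixed $u,v\in\operatorname{span}\{m^\dag,f_1,\dots,f_p\}$.
\erm
\end{remark}

Parts (i) and (ii) of the next theorem are \cite[Theorem 5.2]{LS}. Part (iii) is the sharper statement that the proof delivers.

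\begin{theorem}
\label{t:main}
Under Assumptions \ref{asp:1} and \ref{asp:2} the following hold.
\begin{enumerate}
\item[(i)] There are random vectors $\ER\in\R^p$ and $\EG\in\R^{p+1}$, depending on $T$, and covariance matrices $\Sigma_R,\Sigma_G$ such that
\[
\sqrt T R_T\le\|\ER\|,\quad \sqrt T|G_T|\le\|\EG\|,\quad
\ER\Rightarrow N(0,\Sigma_R),\quad \EG\Rightarrow N(0,\Sigma_G).
\]
\item[(ii)] There is a deterministic $C>0$ such that, almost surely,
\[
\limsup_{T\to\infty}a_T^{-1}\bigl(R_T+|G_T|\bigr)\le C.
\]
\item[(iii)] Let $\sigma_\ast=\sigma(\|m^\dag-\ms_\infty\|^2)$. Then $\sqrt T\,G_T\Rightarrow N(0,\sigma_\ast^2)$. Almost surely, $R_T=O(a_T^2)$ and the upper limit in {\rm(ii)} equals $\sigma_\ast$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{ssec:proof1}. It compares $G_T$ with the generalization error $Z_T$ of the fixed function $\ms_\infty$, to which Assumption \ref{asp:1} applies directly. Expanding one square gives
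\[
R_T\le Z_T-G_T\le\epsilon_T\bigl(\sqrt{R_T}+R_T\bigr),
\]
with $\epsilon_T=O(a_T)$. The two ends force $R_T=O(\epsilon_T^2)$, and the middle term is then $O(\epsilon_T^2)$ too.

\begin{remark}
We obtain $\Sigma_R=0$ and $\Sigma_G=\operatorname{diag}(\sigma_\ast^2,0,\dots,0)$. The theorem in \cite{LS} does not specify the covariances, and those in its proof may also be singular; they vanish when $m^\dag\in\cM$. Our choice gives the strongest form of (i), because both inequalities are equalities. Any other admissible vectors are at least as long as ours, for every $T$.
\erm
\end{remark}

\begin{remark}
By \eqref{eq:CLT} and \eqref{eq:eps}, $\sqrt T\epsilon_T$ is bounded in probability as $T\to\infty$. By \eqref{eq:squeeze}, so is $TR_T$. Thus a trajectory of length $O(\delta^{-1})$ gives excess risk at most $\delta$ with any prescribed probability less than one. The bound in \cite{LS} asks for length $O(\delta^{-2})$, which is the correct order for the generalization error whenever $\sigma_\ast>0$.
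\erm
\end{remark}

\subsection{Non-Markovian Modeling with Linear Coupling}
\label{ssec:rnn}

Now let the model error depend on a hidden variable $y\in\R^{d_y}$:
\begin{equation}
\label{eq:hidden}
\dot x=f_0(x)+m^\dag(x,y),\qquad \dot y=g^\dag(x,y).
\end{equation}
We wish to reproduce $x$ on a fixed interval $[0,T]$ with the RNN
\begin{equation}
\label{eq:rnn}
\dot x_\delta=f_0(x_\delta)+Cr,\qquad \dot r=\chi(Ar+Bx_\delta+c).
\end{equation}
Here $r,c\in\R^{d_r}$, the symbols $A,B,C$ denote matrices, and the activation $\chi$ acts componentwise.

\begin{assumption}
\label{asp:3}
The functions $f_0,m^\dag,g^\dag$ are globally Lipschitz. Solutions of \eqref{eq:hidden} that start in the ball $B(0,\rho_0)$ remain in a ball $B(0,\rho_T)$ on $[0,T]$.
\end{assumption}

\begin{assumption}
\label{asp:4}
The function $\chi\in C^1(\R;\R)$ is nonconstant and has bounded derivative.
\end{assumption}

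\begin{theorem}
\label{t:rnn}
Fix $T,\rho_0,\delta>0$ and let Assumptions \ref{asp:3} and \ref{asp:4} hold. There exist $d_r,A,B,C,c$ such that, for every $(x(0),y(0))\in B(0,\rho_0)$, some initial condition for \eqref{eq:rnn} gives
\[
\sup_{t\in[0,T]}\|x(t)-x_\delta(t)\|\le\delta .
\]
\end{theorem}

The proof is in Section \ref{ssec:proof2}.

\begin{remark}
This is \cite[Theorem 5.6]{LS}, where $\chi$ is also taken to be bounded and monotonic. Nonconstancy is implicit there, since for constant $\chi$ the output $Cr$ is affine in time. Our network has $B=0$: it stores the future model error in $r(0)$ and plays it back. It is thus a proof of existence, and the construction in \cite{LS} remains the better guide to modeling. It also shows how much the free choice of $r(0)$ contributes to the theorem.
\erm
\end{remark}

\section{Conclusions}
\label{sec:conc}

The bounds of Levine and Stuart do not require the asymptotic distribution of the learned parameters. Up to an almost sure error $O(T^{-1}\log\log T)$, the excess risk is zero and the generalization error is the centred time average of one fixed observable. Their limit theorems are then inherited from the dynamics. The underlying estimate \eqref{eq:squeeze} is deterministic, so it also converts any concentration inequality for time averages into a bound at finite $T$.

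\section{Appendix}

\subsection{Proof of the Excess Risk and Generalization Error Theorem}
\label{ssec:proof1}

\begin{proof}[Proof of Theorem \ref{t:main}]
Neither $R_T$ nor $G_T$ depends on the basis of $\cM$, so by Assumption \ref{asp:2} we may take $f_1,\dots,f_p$ orthonormal in $L^2(\mu;\R^{d_x})$. Write
\[
e=m^\dag-\ms_\infty,\qquad \ms_T=\ms_\infty+\sum_{i=1}^p h_if_i .
\]
Since $\ms_\infty$ is the orthogonal projection of $m^\dag$ onto $\cM$, Pythagoras' theorem gives $R_T=\|h\|^2$. Define
\begin{equation}
\label{eq:eps}
Z_T=S_T(\|e\|^2),\qquad
\epsilon_T=2\sum_{i}\bigl|S_T(\langle e,f_i\rangle)\bigr|+\sum_{i,j}\bigl|S_T(\langle f_i,f_j\rangle)\bigr| .
\end{equation}
By \eqref{eq:RG} and the minimality of $\ms_T$,
\[
Z_T-G_T-R_T=\cI_T(\ms_\infty)-\cI_T(\ms_T)\ge0 .
\]
Expanding the square in $G_T=S_T(\|e-\sum_ih_if_i\|^2)$, and using linearity of $S_T$, we therefore have
\begin{equation}
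\label{eq:key}
\begin{aligned}
\|h\|^2=R_T\le Z_T-G_T
&=2\sum_ih_iS_T(\langle e,f_i\rangle)-\sum_{i,j}h_ih_jS_T(\langle f_i,f_j\rangle)\\
&\le\epsilon_T\bigl(\|h\|+\|h\|^2\bigr).
\end{aligned}
\end{equation}
If $\epsilon_T\le\frac12$, the two ends of \eqref{eq:key} give $\|h\|\le2\epsilon_T\le1$. Substituting this into the right-hand side yields
\begin{equation}
\label{eq:squeeze}
0\le R_T\le Z_T-G_T\le4\epsilon_T^2\qquad\text{whenever }\epsilon_T\le\tfrac12 .
\end{equation}

The quantity $\epsilon_T$ involves finitely many fixed observables, so $\epsilon_T=O(a_T)$ almost surely, by \eqref{eq:LIL} and Remark \ref{rem:holder}. Hence, almost surely,
\[
R_T=O(a_T^2),\qquad G_T=S_T(\|e\|^2)+O(a_T^2).
\]
Terms of order $a_T^2$ tend to zero after multiplication by $\sqrt T$ or by $a_T^{-1}$, so they affect neither \eqref{eq:CLT} nor \eqref{eq:LIL}. With $\varphi=\|e\|^2$ these give
\[
\sqrt T\,G_T\Rightarrow N(0,\sigma_\ast^2),\qquad
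\limsup_{T\to\infty}a_T^{-1}\bigl(R_T+|G_T|\bigr)=\sigma_\ast\quad\text{almost surely}.
\]
This proves (iii), and (ii) for any positive $C\ge\sigma_\ast$. Since $\sqrt TR_T\to0$ almost surely, (i) holds with $\ER=(\sqrt TR_T,0,\dots,0)$ and $\EG=(\sqrt TG_T,0,\dots,0)$.
\end{proof}

\subsection{Proof of the RNN Approximation Theorem}
\label{ssec:proof2}

\begin{proof}[Proof of Theorem \ref{t:rnn}]
Let $L$ be a Lipschitz constant for $f_0$, and set $\eta=\delta\exp(-LT)/(2T)$. By Assumption \ref{asp:3}, the signals $w(t)=m^\dag(x(t),y(t))$ generated from $B(0,\rho_0)$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. By the Arzel\`a--Ascoli and Weierstrass theorems, there is a finite set $Q$ of $\R^{d_x}$-valued polynomials such that each $w$ is uniformly within $\eta$ of some $q\in Q$. Let $n\ge1$ exceed all their degrees.

Choose $c_0$ with $s=\chi'(c_0)\ne0$, and let $b=(c_0,\dots,c_0)\in\R^{d_x}$. For $\gamma>0$ and $r=(r_0,\dots,r_n)\in(\R^{d_x})^{n+1}$, consider
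\[
\dot r_k=\chi\Bigl(b+\frac{r_{k+1}-r_n}{s}\Bigr)\quad(0\le k<n),
\qquad \dot r_n=\chi(b),
\qquad Cr=\frac{r_0-r_n}{\gamma}.
\]
This has the form \eqref{eq:rnn}, with $B=0$. Given $q\in Q$, set $r_k(0)=\gamma q^{(k)}(0)$ for $0\le k\le n$; in particular $r_n(0)=0$. For $k<n$ the variables $u_k=(r_k-r_n)/\gamma$ satisfy
\[
u_k(t)=q^{(k)}(0)+\int_0^t\psi_\gamma\bigl(u_{k+1}(\tau)\bigr)\,d\tau,
\qquad
\psi_\gamma(v)=\frac{\chi(b+\gamma v/s)-\chi(b)}{\gamma},
\]
where $u_n=0=q^{(n)}$. As $\gamma\to0$ we have $\psi_\gamma(v)\to v$ uniformly on bounded sets. Downward induction on $k$ therefore shows that $u_k\to q^{(k)}$ uniformly on $[0,T]$. Since $Q$ is finite, one value of $\gamma$ makes $Cr=u_0$ uniformly $\eta$-close to $q$ for every $q\in Q$. This fixes the network.

Given $(x(0),y(0))$, initialize $r$ with the corresponding $q$, so that $\|Cr-w\|\le2\eta$ on $[0,T]$, and set $x_\delta(0)=x(0)$. Then
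\[
\|x(t)-x_\delta(t)\|\le2\eta T+L\int_0^t\|x(\tau)-x_\delta(\tau)\|\,d\tau ,
\]
and Gronwall's lemma bounds the left-hand side by $2\eta T\exp(LT)=\delta$.
\end{proof}

\end{document}
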